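\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\rB}{\mathsf{B}}
\newcommand{\rI}{\mathsf{I}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[2]{\left\langle #1\right\rangle_{#2}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\ws}{w_{\mathrm{soft}}}
\allowdisplaybreaks

\begin{document}

\title{Latent-variable Private Information Retrieval from Two Databases Encodes Every Linear Information Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In latent-variable private information retrieval (LV-PIR), a user fetches one of $K$ messages while hiding a $T$-valued attribute that is correlated with the request. For one database, the optimal download cost is the value of a finite optimization problem. For several databases, classical PIR has a closed-form capacity. It is natural to ask for a formula that covers LV-PIR with several databases.

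We study this question for any number $N\ge2$ of replicated, non-colluding databases, with equiprobable requests, perfect privacy and zero error. For every $n$, we map linear forms in the joint entropies of $n$ random variables to LV-PIR instances of a fixed, very large size. The optimal download cost of each instance is exactly an explicit term plus a multiple of the minimum of the form over the normalized closed entropy cone. It follows that nonlinear schemes can download strictly less than all linear schemes. Combined with a recent theorem of Chen on information inequalities, the result also gives fixed $K$ and $T$ for which comparing the optimal cost with a rational number is undecidable. For these $K$ and $T$, no finite linear program and no single-letter formula with bounded auxiliary alphabets expresses the capacity.
\end{abstract}

\section{Introduction}

Suppose that Alice rents movies from a catalogue mirrored by two independent providers. She does not mind if a provider guesses the title, as long as it learns nothing about how she votes. She wants to know how many extra bits this protection costs.

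Private information retrieval (PIR) \cite{chor} solves her problem by hiding the title itself. With $N$ non-colluding databases and $K$ messages, the optimal download per desired bit is $1+N^{-1}+\dots+N^{-(K-1)}$ \cite{sunjafar}. Linear schemes attain this value, and Shannon inequalities prove the converse. Samy, Attia, Tandon and Lazos \cite{samy20} observed that hiding the title is more than Alice needs. They introduced latent-variable PIR (LV-PIR), in which only an attribute $S$ is protected. The attribute is tied to the requested index $\theta$ by a characteristic matrix $\bH$ with entries $\Pr(S=s\mid\theta=k)$. They asked for the capacity and proposed extending the model to several databases. For one database, they later showed that it suffices to optimize over subset queries \cite{samy21}. For several databases, Ye and El Rouayheb \cite{ye} gave a scheme in the related model where the user also knows the protected variable. It draws a random subset of messages that is independent of that variable, and runs classical PIR on the subset.

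A second database allows more than this. If Alice wants a revealing movie, she can send one provider a decoy request for a nearly neutral movie and obtain the real one from the other. The two providers then hold different beliefs about the title, and each belief separately says nothing about her vote. Example~\ref{ex} shows that this can be cheaper than running PIR on a subset.

In this paper, we show that this freedom makes LV-PIR as complicated as the set of all entropy vectors. For every $N\ge2$ and every linear form in the joint entropies of $n$ random variables, we construct a characteristic matrix and determine its optimal zero-error download cost in terms of the minimum of the form (Theorem~\ref{thm:main}). The form is a valid information inequality if and only if an explicit number is a lower bound on the cost. The size of the matrix is very large, but depends only on $N$ and $n$. Using Chen's recent undecidability theorem for information inequalities \cite{chen}, we deduce that the capacity has no finite formula, and that exact comparison with a threshold is undecidable, already for matrices of one fixed size (Theorem~\ref{thm:undec}). Independently of \cite{chen}, we deduce that linear schemes do not always achieve capacity (Theorem~\ref{thm:nonlin}). Nonlinear PIR schemes were known to improve the tradeoff between storage and download \cite{multiround,tsc}. Here they reduce the download even though every database stores everything.

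Entropy vectors and matroids have previously been embedded in network coding and index coding \cite{changrant,esg,bkl}, and undecidability results in that area include \cite{li,yashfe,chen}. We also pass through an index coding problem. In those embeddings the designer chooses who knows what and who talks to whom. In LV-PIR, every database knows every message, and the user chooses which queries to send together. The main work of the paper is to show that the privacy constraint alone can impose the required structure on an optimal scheme, with no error term.

\section{Problem Formulation}

Each of $N$ databases (DBs) stores the independent messages $W_1,\dots,W_K$, each uniform on $\{0,1\}^L$. We write $[K]=\{1,\dots,K\}$ and $W_U=(W_k)_{k\in U}$. As in \cite{samy20}, the index $\theta$ is uniform on $[K]$. The latent variable $S\in[T]$ is described by the public $T\times K$ matrix with entries $[\bH]_{s,k}=\Pr(S=s\mid\theta=k)$.

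The user sends a finite-valued random query $Q_i$ to DB $i$. The variables $S\to\theta\to(Q_1,\dots,Q_N)$ form a Markov chain and are jointly independent of the messages. We regard the query alphabets of the DBs as disjoint, and write $P(q|k)$ for the probability that query $q$ is sent when $\theta=k$. Thus $\sum_qP(q|k)=N$. The answer $A_q$ to $q$ is a function of the messages and consists of $\len(q)\ge0$ bits. A scheme must meet two constraints.

\medskip\noindent$\bullet$\quad\textbf{Correctness Constraint:} If $(\theta,Q_1,\dots,Q_N)=(k,q_1,\dots,q_N)$ has positive probability, then $W_k$ is a function of $(A_{q_1},\dots,A_{q_N})$.

\medskip\noindent$\bullet$\quad\textbf{Latent-variable Privacy Constraint:} $I(S;Q_i,A_{Q_i})=0$ for each $i$. Since the messages are independent of $(S,Q_i)$, this is equivalent to
\begin{equation}\label{eq:priv}
\sum_{k=1}^K\big([\bH]_{s,k}-\Pr(S=s)\big)P(q|k)=0\qquad\text{for all $s$ and $q$.}
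\end{equation}

The download cost of a scheme is $D=\frac1L\E\sum_i\len(Q_i)$. Its infimum over all schemes and all $L$ is denoted by $D_N^*(\bH)$, and the capacity is $1/D_N^*(\bH)$.

We also need some notation for entropy vectors. A set function $h$ on a finite set $E$ is \emph{almost entropic} if it is a limit of functions $U\mapsto H(X_U)$, where $(X_e)_{e\in E}$ are finite-valued random variables. These functions form a closed convex cone $\overline\Gamma_E$ \cite{zy}. We write $h(U|V)=h(U\cup V)-h(V)$. Grouping elements preserves the property of being almost entropic. So does conditioning on a set of elements, because a conditional entropy function is an average of entropy functions. For a vector $c=(c_U)$ indexed by the nonempty subsets of $[n]$, let
\begin{equation}
\sigma_n(c)=\min\Big\{\sum_Uc_Uh(U):\ h\in\overline\Gamma_{[n]},\ h([n])=1\Big\}.
\end{equation}
The inequality $\sum_Uc_UH(X_U)\ge0$ holds for all finite-valued random variables if and only if $\sigma_n(c)\ge0$. By scaling, it suffices to consider $\|c\|_\infty\le1$.

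\section{Main Results}

We begin with the decoy strategy from the introduction.

\begin{example}\label{ex}\normalfont
Let $N=T=2$ and $K=22$. Let $\Pr(S=1\mid\theta=k)$ be $0.1$ for $k=1$, $0.7$ for $k=2$, and $0.51$ for $k\ge3$. Then $S$ is uniform. No single message is neutral, so PIR on a random subset independent of $S$ costs at least $3/2$.

Consider instead the following scheme. If $\theta\ge3$, the user asks DB $i$ for the $i$th half of $W_\theta$. If $\theta=2$, she asks both DBs for $(W_1,W_2)$. If $\theta=1$, she asks a random DB for $(W_1,W_2)$, and asks the other for its half of a random $W_k$ with $k\ge3$. The posterior probabilities of $S=1$ for the two kinds of query are
\[
\frac{0.51+0.1/40}{1+1/40}=\frac12\qquad\text{and}\qquad\frac{0.7+0.1/2}{1+1/2}=\frac12 .
\]
The scheme is therefore private. Its cost is $(20+4+2.5)/22<1.21$.
\end{example}

In this example a DB plays one of two roles. The decoy role is mostly used for the twenty nearly neutral messages, so any bit added to its answer is paid for very often. We will use groups of such messages to put a different price on the answers of many different roles. This leads to our main theorem.

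\begin{theorem}\label{thm:main}
For every $N\ge2$ and $n\ge1$, one can construct integers $K,T$ and affine maps $c\mapsto\bH_c$ and $c\mapsto\alpha(c)$ with rational coefficients such that the following holds. For every real $c\in[-1,1]^{2^n-1}$, the matrix $\bH_c$ is a $T\times K$ characteristic matrix with positive entries, and
\begin{equation}\label{eq:main}
D_N^*(\bH_c)=\alpha(c)+\frac{\sigma_n(c)}{4K}.
\end{equation}
In particular, $\sum_Uc_UH(X_U)\ge0$ is a valid information inequality if and only if $D_N^*(\bH_c)\ge\alpha(c)$.
\end{theorem}

Section~\ref{sec:con} constructs $\bH_c$. Sections~\ref{sec:ach} and~\ref{sec:conv} prove the upper and lower bounds in \eqref{eq:main}, and Section~\ref{sec:cons} derives the consequences.

\subsection{The Characteristic Matrix and Its Privacy Condition}\label{sec:con}

\noindent\textbf{An index coding problem.} Put $\kappa=1/(32N^2)$ and $R=2/\kappa$. For each nonempty $U\subseteq[n]$ we create two \emph{probes}. A probe $j$ is a triple $(U_j,V_j,c_j)$, and the two probes of $U$ are
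\[
(U,\emptyset,c_U)\qquad\text{and}\qquad([n],U,0).
\]
Probe $j$ will measure $h(U_j|V_j)$. Let $\cX$ be the set of \emph{variables}, consisting of $0,1,\dots,n$ and of $2R$ new elements for each probe, called its \emph{pieces}.

A \emph{test} is a pair $(x|V)$ with $x\in\cX$ and $V\subseteq\cX\setminus\{x\}$. The \emph{hard} tests are the following, each listed twice:
\begin{itemize}
\item[(T1)] $(0\,|\,[n])$, and $(x\,|\,\{0\})$ for every $x\in\cX\setminus\{0\}$;
\item[(T2)] $(x\,|\,V_j\cup\Pi)$ for every probe $j$, every $x\in U_j\setminus V_j$, and every set $\Pi$ of $R$ pieces of $j$.
\end{itemize}
The \emph{soft} tests are $(y|\emptyset)$ for each piece $y$, listed once. Number all the listed tests $1,\dots,m$. Let the \emph{block} $\cT_x\subseteq[m]$ consist of the tests with first entry $x$, and put $\cT_V=\bigcup_{x\in V}\cT_x$. Every block contains at least two hard tests. For a test $a=(x|V)$, define the side information set
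\[
J_a=(\cT_x\setminus\{a\})\cup\cT_V .
\]
Note that $a\notin J_a$. If $a$ is soft, then $J_a=\{a',a''\}$ consists of the two hard tests in its block. We write $c_a=c_j$ when $a$ is the soft test of a piece of probe $j$.

\medskip\noindent\textbf{Roles and messages.} There are $m+2$ \emph{roles}: a broadcaster $\rB$, an idle role $\rI$, and a receiver $a$ for each test $a\in[m]$. The messages are $W_1,\dots,W_m$, one for each test, together with $K_t$ \emph{ballast} messages for each role $t$, indexed by a set $\cK_t$. Thus $K=m+\sum_tK_t$. We take
\[
\bar w=121N^4m^2,\qquad\eps=\frac1{100Nm^2\bar w},
\]
\[
K_a=1\ \ (a\text{ soft}),\qquad K_\rB=8Nm,\qquad K_a=120N^3m\ \ (a\text{ hard}),\qquad K_\rI=\bar w/\eps .
\]

Next we define numbers $M_{t,b}$ for each role $t$ and each $b\in[m]$. They will be the expected number of DBs in role $t$ when $\theta=b$. Set
\[
M_{\rB,b}=M_{b,b}=\eps,\qquad M_{\rI,b}=N-1-\eps .
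\]
For soft $a$, set $M_{a,a'}=1/4$ and $M_{a,a''}=1/4+c_a/8$. Each $b$ lies in $J_a$ for at most one soft $a$ and at least one hard $a$. Give all hard $a$ with $b\in J_a$ the same value $M_{a,b}$, chosen so that
\begin{equation}\label{eq:supply}
\sum_{a:\,b\in J_a}M_{a,b}=1-\eps .
\end{equation}
All other entries are zero. Then $M$ is affine in $c$, we have $\sum_tM_{t,b}=N$, and $M_{a,b}\ge1/(2m)$ whenever $b\in J_a$.

The \emph{price} of role $t$ is $w_t=NK_t+\sum_bM_{t,b}$, so that $\sum_tw_t=NK$. A soft receiver has price $w_a=w_0+c_a/8\in[N,2N]$, where $w_0=N+\frac12+\eps$. Let $\ws$ be the sum of the soft prices. At most a third of the tests are soft, and we have
\begin{equation}\label{eq:prices}
\begin{gathered}
\ws\le Nm,\qquad 8N^2m\le w_\rB\le9N^2m,\qquad w_a\ge120N^4m\ \ (a\text{ hard}),\\
\sum_{a\in[m]}w_a\le\bar w,\qquad w_\rI\ge N\bar w/\eps .
\end{gathered}
\end{equation}

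\medskip\noindent\textbf{The matrix.} Let $G$ be the $m\times K$ matrix whose first $m$ columns form the identity, with $G_{b,k}=-M_{t,b}/(NK_t)$ for $k\in\cK_t$. Its rows sum to zero, and its columns have $\ell_1$ norm at most one. Put $T=m+1$ and
\[
[\bH_c]_{b,k}=\frac1T\Big(1+\frac{G_{b,k}}2\Big)\quad(b\in[m]),\qquad
[\bH_c]_{T,k}=\frac1T\Big(1-\frac12\sum_{b=1}^mG_{b,k}\Big).
\]
This is a characteristic matrix with positive entries. It is affine in $c$, and it makes $S$ uniform.

The next Lemma shows that the queries of any private scheme can be sorted into roles. For any scheme, define probability distributions on queries, and the corresponding averages, by
\[
\nu_t(q)=\frac1{NK_t}\sum_{k\in\cK_t}P(q|k),\qquad\av{\phi}{t}=\sum_q\nu_t(q)\phi(q).
\]
By definition,
\begin{equation}\label{eq:ballastavg}
\E\Big[\sum_i\phi(Q_i)\ \Big|\ \theta\in\cK_t\Big]=N\av{\phi}{t}.
\end{equation}

\begin{lemma}\label{lem:roles}
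A scheme is private for $\bH_c$ if and only if
\begin{equation}\label{eq:mix}
P(q|b)=\sum_tM_{t,b}\,\nu_t(q)\qquad\text{for all $q$ and all $b\in[m]$.}
\end{equation}
In that case $KD=\frac1L\sum_tw_t\av{\len}{t}$. Moreover, given $\theta=b\in[m]$, one can attach random roles $\tau_1,\dots,\tau_N$ to the DBs, independently of the messages, so that for every role $t$ and every function $\phi$,
\begin{equation}\label{eq:roleavg}
\E\Big[\sum_{i:\,\tau_i=t}\phi(Q_i)\ \Big|\ \theta=b\Big]=M_{t,b}\av{\phi}{t}.
\end{equation}
\end{lemma}

\begin{proof}
Condition \eqref{eq:priv} reads $\sum_kG_{b,k}P(q|k)=0$ for all $b$ and $q$, which is \eqref{eq:mix}. It implies $\sum_kP(q|k)=\sum_tw_t\nu_t(q)$, and this gives the cost. For \eqref{eq:roleavg}, when $\theta=b$ and $Q_i=q$, choose $\tau_i=t$ with probability $M_{t,b}\nu_t(q)/P(q|b)$.
\end{proof}

Finally, define
\begin{align}
\Lambda&=K+\sum_{a\in[m]}w_a|J_a|+w_\rB(|\cX|-1),\nonumber\\
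\Psi&=\min_{h\in\overline\Gamma_{[n]},\,h([n])=1}\ \sum_j2\Big(w_0+\frac{c_j}8\Big)h(U_j|V_j)
=2w_0(2^n-1)+\frac{\sigma_n(c)}4 .\label{eq:psi}
\end{align}
The last equality holds because the two probes of $U$ measure $h(U)$ and $1-h(U)$. The first expression for $\Psi$ shows that $0\le\Psi\le\ws\le w_\rB/4$. We will prove
\begin{equation}\label{eq:goal}
K\,D_N^*(\bH_c)=\Lambda+\Psi .
\end{equation}
This is Theorem~\ref{thm:main} with $\alpha(c)=\big(\Lambda+2w_0(2^n-1)\big)/K$.

\subsection{An LV-PIR Scheme Based on an Entropy Vector}\label{sec:ach}

Both halves of the proof use the following standard form of Slepian--Wolf binning \cite{sw}; see also \cite{matus}.

\begin{lemma}\label{lem:bin}
Let $h\in\overline\Gamma_E$, $U\subseteq E$ and $r\ge0$. Then $h$ has an almost entropic extension by an element $y$, called a bin index of $U$ of rate $r$, such that
\[
h(y)\le r,\qquad h(y|U)=0,\qquad h(U|V\cup\{y\})\le\big(h(U|V)-r\big)^+\quad\text{for all }V\subseteq E .
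\]
\end{lemma}

\begin{proof}
By compactness, we may assume that $h$ is the entropy function of random variables $X_E$. Take $\ell$ independent copies and fix $\eta>0$. Let $y$ be a random function of $X_U^\ell$ with $\lfloor\ell r\rfloor$ bits. For each $V$, let $y_V$ be an independent random function of $X_U^\ell$ with $\lceil\ell((h(U|V)-r)^++\eta)\rceil$ bits. By random binning, for some choice of these functions, $X_U^\ell$ can be decoded from $(X_V^\ell,y,y_V)$ with vanishing error for every $V$. Fano's inequality bounds $H(X_U^\ell|X_V^\ell,y)$ by the length of $y_V$ plus $o(\ell)$. Divide all entropies by $\ell$, and take a limit point as $\ell\to\infty$ and then $\eta\to0$.
\end{proof}

Let $h$ attain the minimum in \eqref{eq:psi}. Extend it to $\cX$ as follows. The variable $0$ is the tuple of all variables in $[n]$. The pieces of probe $j$ are added one at a time, as bin indices of $U_j$ of rate $h(U_j|V_j)/R$. Then $h(\cX)=1$, and $h(x|V)=0$ for every hard test. For (T2), this follows by applying the last inequality of Lemma~\ref{lem:bin} to the $R$ pieces in the order in which they were added. Hence
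\begin{equation}\label{eq:hints}
\sum_{a=(x|V)}w_a\,h(x|V)\le\Psi .
\end{equation}

\medskip\noindent\textbf{The code.} We use type classes as in \cite{chanyeung} and a covering by translates as in \cite{le}. Fix $\eta>0$, and choose random variables $(X_x)_{x\in\cX}$ with rational probabilities whose entropy function is within $\eta$ of $h$ on every set. For large suitable $\ell$, let $\mathcal C$ be the set of length-$\ell$ sequences whose empirical distribution is exactly that of $X_\cX$. The projection of $\mathcal C$ on $V\subseteq\cX$ is the type class of $X_V$. Its size is $2^{\ell H(X_V)-o(\ell)}$ and is at most $2^{\ell H(X_V)}$. By permutation symmetry, each of its elements has the same number, $2^{\ell H(X_x|X_V)+o(\ell)}$, of extensions to the projection on $V\cup\{x\}$.

Let $L$ be the least multiple of $N$ that is at least $\ell(1+\eta)$. Label each coordinate projection of $\mathcal C$ injectively by $L$-bit strings, so that $\mathcal C\subseteq(\mathbb F_2^L)^\cX$. By a union bound, some $\lceil|\cX|L\,2^{|\cX|L}/|\mathcal C|\rceil$ translates of $\mathcal C$ cover this space. Define
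\[
\widehat W_x=\bigoplus_{a\in\cT_x}W_a\qquad(x\in\cX).
\]
The \emph{broadcast} is the index of the first translate that contains $\widehat W_\cX$. For a test $a=(x|V)$, the \emph{hint} of $a$ is the position of $\widehat W_x$ among the values compatible with this translate and with $\widehat W_V$. As $\ell\to\infty$ and then $\eta\to0$, the lengths of the broadcast and the hint, divided by $L$, tend to $|\cX|-1$ and $h(x|V)$. The broadcast, the hint of $a$ and $W_{J_a}$ always determine $\widehat W_x$, and therefore $W_a$.

\medskip\noindent\textbf{The queries.} A query to DB $i$ names a role $t$ and an index $k\in\cK_t$. The DB returns the $i$th of the $N$ equal parts of $W_k$. In role $\rB$ it also returns the broadcast. In role $a\in[m]$ it also returns $W_{J_a}$ and the hint of $a$.

If $\theta\in\cK_t$, the user sends $(t,\theta)$ to every DB. If $\theta=b\in[m]$, she chooses the roles
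\[
\begin{cases}
(\rB,b,\rI,\dots,\rI)&\text{with probability }\eps,\\
(a,\rI,\dots,\rI)&\text{with probability }M_{a,b},\text{ for each $a$ with }b\in J_a .
\end{cases}
\]
She assigns them to the $N$ DBs in uniformly random order, and gives a DB in role $t$ a uniform index in $\cK_t$. In every case she recovers $W_\theta$.

A query $q$ naming role $t$ has $\nu_t(q)=1/(NK_t)$, $\nu_{t'}(q)=0$ for $t'\ne t$, and $P(q|b)=M_{t,b}/(NK_t)$. So \eqref{eq:mix} holds and the scheme is private. In the cost formula of Lemma~\ref{lem:roles}, the ballast parts contribute $\sum_tw_t/N=K$. Together with \eqref{eq:hints}, this gives $KD_N^*(\bH_c)\le\Lambda+\Psi$.

\subsection{A Matching Converse}\label{sec:conv}

An arbitrary scheme may combine the roles differently, and it may mix ballast with other messages. For example, several DBs in the same soft role $b$ may deliver $W_b$ among themselves. For this reason we can charge a soft receiver for its hint only up to the level $\kappa$. The pieces are designed to make this truncation harmless, as the next Lemma shows. Its proof merges each block into one variable. Compare the reduction from groupcast to unicast index coding in \cite{mcj}.

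\begin{lemma}\label{lem:index}
Let $g\in\overline\Gamma_{[m]}$ satisfy $g(a)\le1$ for all $a$. Put $\chi(g)=1$ if $g(b)\le1/2$ for some $b$, and $\chi(g)=0$ otherwise. Then
\begin{equation}\label{eq:index}
w_\rB\Big[m-g([m])+\sum_{a\ \mathrm{hard}}g(a|J_a)\Big]+\sum_{a\ \mathrm{soft}}w_a\min\{g(a|J_a),\kappa\}
\ \ge\ w_\rB(|\cX|-1)+\Psi+\frac{w_\rB}4\chi(g).
\end{equation}
\end{lemma}

\begin{proof}
If $\chi(g)=1$, mark one test $b$ with $g(b)\le1/2$. Let $\chi_x=1$ if $\cT_x$ contains the marked test, and $\chi_x=0$ otherwise. For each $x\in\cX$, adjoin a bin index $y_x$ of $\cT_x$ of rate
\[
r_x=|\cT_x|-1-\frac{\chi_x}2+\sum_{a\in\cT_x\ \mathrm{hard}}g(a|J_a)\ \ge\ 0 .
\]
Define $h\in\overline\Gamma_\cX$ by $h(V)=g(\cT_V\,|\,\{y_x:x\in\cX\})$. Lemma~\ref{lem:bin} gives $h(x|V)\le(g(\cT_x|\cT_V)-r_x)^+$. Since $g(\cT_x)\le|\cT_x|-\chi_x/2$, we have $h(x)\le1$. For an unmarked test $a=(x|V)$,
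\[
g(\cT_x|\cT_V)\le g(\cT_x\setminus\{a\})+g(a|J_a)\le|\cT_x|-1-\frac{\chi_x}2+g(a|J_a).
\]
Hence $h(x|V)=0$ if $a$ is hard, and $h(x)\le g(a|J_a)$ if $a$ is soft. Every hard test has an unmarked copy, so $h(x|V)=0$ for all hard tests. By (T1),
\[
\rho:=h([n])=h(0)=h(\cX)\le1 .
\]
Also $h(\cX)\ge g([m])-\sum_xr_x$. It follows that the bracket in \eqref{eq:index} is at least $|\cX|-\rho+\chi(g)/2$. If $\chi(g)=1$, this proves the Lemma, since $\Psi\le w_\rB/4$.

Suppose that $\chi(g)=0$. We claim that every probe $j$ satisfies
\[
\sum_{y\text{ a piece of }j}\min\{h(y),\kappa\}\ge2h(U_j|V_j).
\]
If at least $R$ pieces have $h(y)\ge\kappa$, the left side is at least $R\kappa=2$, which suffices. Otherwise the $R$ smallest terms are not truncated, and by (T2) their sum is at least $h(U_j|V_j)$. The other $R$ terms are no smaller, which proves the claim.

By \eqref{eq:psi} and homogeneity, the soft sum in \eqref{eq:index} is therefore at least $\rho\Psi$. Since $w_\rB(1-\rho)+\rho\Psi\ge\Psi$, the Lemma follows.
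\end{proof}

Now fix any correct and private scheme. From here on, entropies are taken over the messages with the queries fixed, and are divided by $L$. Thus $H(W_k)=1$ and $H(A_q)\le\len(q)/L$. Let $Y=W_{\cK_\rI}$, and let $O$ consist of $Y$ and the ballast of all \emph{hard} receivers. Let $W_{-t}$ denote all messages outside $\cK_t$. For a query $q$ and $a\in[m]$, put
\begin{gather*}
g_q(V)=H(W_V|A_q,O)\quad(V\subseteq[m]),\\
s_a(q)=H(A_q|W_{J_a},Y,W_{\cK_a}),\qquad f_a(q)=I(A_q;W_{-a}|W_{J_a},Y).
\end{gather*}
Each $g_q$ satisfies the hypotheses of Lemma~\ref{lem:index}. We track the following averages:
\begin{align*}
\zeta&=\av{H(A_q|Y)}{\rI},&\xi&=\av{H(A_q|W_{[m]},O,W_{\cK_\rB})}{\rB},\\
d&=\av{\chi(g_q)}{\rB},&e_a&=\av{H(A_q|W_{J_a},Y)}{a}-1/N,\\
\delta_a&=\av{H(W_{J_a}|A_q,Y)}{a},&p_a&=\nu_a\{q:\ s_a(q)\ge1/(2N)\}.
\end{align*}

\medskip\noindent\textbf{Step 1: Requests for ballast.} Let $q_1,\dots,q_N$ be queries sent together for some $k\in\cK_t$, and let $F$ be a tuple of messages outside $\cK_t$. The excess $\Delta=\sum_iH(A_{q_i}|F)-1$ satisfies
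\begin{equation}\label{eq:excess}
\Delta\ge\max_iH(A_{q_i}|F,W_{\cK_t}),\qquad\Delta\ge\sum_iI(A_{q_i};W_{-t}|F).
\end{equation}
The first bound holds because correctness gives $H(A_{q_1},\dots,A_{q_N}|F)=1+H(A_{q_1},\dots,A_{q_N}|F,W_k)$. The second holds because $\sum_iH(A_{q_i}|W_{-t})\ge1$.

Apply the first bound with $F$ empty for $t=\rI$, with $F=(W_{[m]},O)$ for $t=\rB$, and with $F=(W_{J_a},Y)$ for $t=a$. Bounding the maximum from below by the mean and using \eqref{eq:ballastavg}, we get
\begin{equation}\label{eq:three}
\av{H(A_q)}{\rI}\ge\frac{1+\zeta}N,\qquad\av{H(A_q|W_{[m]},O)}{\rB}\ge\frac{1+\xi}N,\qquad\av{s_a}{a}\le Ne_a .
\end{equation}
For $t=a$ and $F=(W_{J_a},Y)$ we also have
\[
\Delta\ge\sum_i\Big(\min\{f_a(q_i),\kappa\}+\frac1{4N^2}\mathbf 1\{s_a(q_i)\ge1/(2N)\}\Big).
\]
If all the indicators vanish, this follows from the second bound in \eqref{eq:excess}. Otherwise the first bound gives $\Delta\ge1/(2N)$, and the right side is at most $1/(2N)$. Averaging yields
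\begin{equation}\label{eq:ea}
e_a\ge\av{\min\{f_a,\kappa\}}{a}+\frac{p_a}{4N^2}.
\end{equation}

For every $q$, the chain rule gives
\begin{align*}
H(A_q)&\ge H(A_q|O)=m-g_q([m])+H(A_q|W_{[m]},O),\\
H(A_q)&\ge H(A_q|Y)=|J_a|-H(W_{J_a}|A_q,Y)+H(A_q|W_{J_a},Y).
\end{align*}
Use the first line for role $\rB$ and the second for role $a$. By Lemma~\ref{lem:roles} and \eqref{eq:three},
\begin{equation}\label{eq:cost}
KD\ge K+\frac{w_\rI\zeta+w_\rB\xi}N+\sum_{a\in[m]}w_a\big(|J_a|+e_a-\delta_a\big)+w_\rB\av{m-g_q([m])}{\rB}.
\end{equation}

\medskip\noindent\textbf{Step 2: Which roles meet.} Fix $b\in[m]$. In this step and the next, probabilities are conditional on $\theta=b$, and expectations are evaluated by \eqref{eq:roleavg}. Call a DB a \emph{supplier} if its role is $\rB$ or a receiver $a$ with $b\in J_a$. Almost surely, every other DB has role $b$ or $\rI$. By \eqref{eq:supply}, the number $\mu$ of suppliers has mean exactly one. Put
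\[
\Xi=\sum_{i:\,\tau_i=\rI}H(A_{Q_i}|Y),\qquad\text{so that}\qquad\E\,\Xi\le N\zeta,\quad\Pr(\Xi\ge1/2)\le2N\zeta .
\]
Let $z=\Pr(\mu=0)$. If $\mu=0$, correctness gives $1\le\Xi+\sum_{i:\tau_i=b}s_b(Q_i)$. Then either $\Xi\ge1/2$, or some DB in role $b$ has $s_b(Q_i)\ge1/(2N)$. Consequently,
\begin{equation}\label{eq:z}
z\le\eps p_b+2N\zeta,\qquad\E\big[\mu\,\mathbf 1\{\mu\ge2\}\big]\le2\,\E(\mu-1)^+=2z,
\end{equation}
where the equality uses $\E\mu=1$.

Call the request \emph{regular} if the roles are $(\rB,b,\rI,\dots,\rI)$ in some order, and write its probability as $\eps-u$. Since $M_{\rB,b}=M_{b,b}=\eps$, irregular requests contribute exactly $u$ to the expected number of DBs in role $\rB$, and exactly $u$ to the expected number in role $b$.

Let $u_0$ be the probability that $\mu=1$, the supplier has role $\rB$, and no DB has role $b$. Define $u_2$ in the same way, but with at least two DBs in role $b$. Counting role $\rB$ gives $u\le2z+u_0+u_2$, and counting role $b$ gives $2u_2\le u$. On the event defining $u_0$, the broadcaster's query $q$ satisfies $g_q(b)\le\Xi$, so $\chi(g_q)=1$ or $\Xi\ge1/2$. Hence $u_0\le\eps d+2N\zeta$, and
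\begin{equation}\label{eq:u}
u\le4z+2u_0\le\eps(2d+4p_b)+12N\zeta .
\end{equation}

\medskip\noindent\textbf{Step 3: What the answers contain.} We derive three estimates.

\emph{Side information.} Let $b\in J_a$. If a DB with role $a$ and query $q$ is the only supplier, and no DB has role $b$, then $H(W_b|A_q,Y)\le\Xi$. Otherwise, either $\mu\ge2$ or the request is irregular and contains role $b$. In these cases we bound the entropy by one. Thus
\[
M_{a,b}\av{H(W_b|A_q,Y)}{a}\le N\zeta+2z+u\le\eps(2d+6p_b)+17N\zeta .
\]
Divide by $M_{a,b}\ge1/(2m)$ and sum over $b\in J_a$. By \eqref{eq:prices} and the choice of $\eps$,
\begin{equation}\label{eq:delta}
\sum_aw_a\delta_a\le\bar w\Big(4m^2\eps d+12m\eps\sum_bp_b+34Nm^2\zeta\Big)\le d+\frac1{8N}\sum_bp_b+\frac\zeta\eps .
\end{equation}

\emph{Hard tests.} Let $b$ be hard, so that $O$ contains $W_{\cK_b}$. If a broadcaster with query $q$ is the only supplier, then $g_q(b|J_b)\le\Xi+\sum_{i:\tau_i=b}s_b(Q_i)$. Otherwise we use $g_q(b|J_b)\le1$. By \eqref{eq:three} and \eqref{eq:z},
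\[
\eps\av{g_q(b|J_b)}{\rB}\le N\zeta+\eps Ne_b+2z\le\eps(Ne_b+2p_b)+5N\zeta .
\]
Since $p_b\le4N^2e_b$ by \eqref{eq:ea}, we obtain
\begin{equation}\label{eq:hard}
\av{g_q(b|J_b)}{\rB}\le9N^2e_b+\frac{5N\zeta}\eps .
\end{equation}

\emph{Soft tests.} Let $b$ be soft, so that $\Omega=(W_{J_b},O)$ is part of $W_{-b}$. In a regular request, let $q$ and $q'$ be the queries in roles $\rB$ and $b$. Then
\begin{align*}
g_q(b|J_b)&=I(W_b;A_{q'}|A_q,\Omega)+H(W_b|A_q,A_{q'},\Omega)\\
&\overset{(a)}{\le}I(W_{-b},A_q;A_{q'}|\Omega)+\Xi\\
&\le H(A_{q'}|\Omega)-H(A_{q'}|W_{-b})+H(A_q|W_{-b})+\Xi\\
&\overset{(b)}{\le}f_b(q')+H(A_q|W_{[m]},O,W_{\cK_\rB})+\Xi .
\end{align*}
Here $(a)$ uses correctness and the fact that $W_{-b}$, which omits only the ballast $\cK_b$, contains $W_b$. Step $(b)$ holds because conditioning reduces entropy. Truncate at $\kappa$, and use the bound $\kappa$ for each broadcaster in an irregular request. This gives
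\[
\eps\av{\min\{g_q(b|J_b),\kappa\}}{\rB}\le\eps\av{\min\{f_b,\kappa\}}{b}+\eps\xi+N\zeta+\kappa u .
\]
By \eqref{eq:u}, $\kappa u\le\eps d+\eps p_b/(8N^2)+N\zeta$. Together with \eqref{eq:ea}, this yields
\begin{equation}\label{eq:soft}
\av{\min\{g_q(b|J_b),\kappa\}}{\rB}\le e_b-\frac{p_b}{8N^2}+\xi+d+\frac{2N\zeta}\eps .
\end{equation}

\medskip\noindent\textbf{Step 4: Summation.} Apply Lemma~\ref{lem:index} to $g_q$ and average over $\nu_\rB$. Insert \eqref{eq:hard} and \eqref{eq:soft} to get a lower bound on the last term of \eqref{eq:cost}, and then use \eqref{eq:delta}. The terms $w_ae_a$ with $a$ soft cancel exactly. The subtracted multiples of $\zeta/\eps$ have total coefficient at most $5Nmw_\rB+2N\ws+1\le48N^3m^2\le\bar w$. We are left with
\begin{align*}
KD-\Lambda-\Psi\ \ge\ &\Big(\frac{w_\rI}N-\frac{\bar w}\eps\Big)\zeta+\Big(\frac{w_\rB}N-\ws\Big)\xi+\Big(\frac{w_\rB}4-\ws-1\Big)d\\
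&+\sum_{a\ \mathrm{hard}}\Big[(w_a-9N^2w_\rB)e_a-\frac{p_a}{8N}\Big]+\sum_{a\ \mathrm{soft}}\frac{w_a-N}{8N^2}\,p_a .
\end{align*}
The first three terms are nonnegative by \eqref{eq:prices}. For hard $a$, we have $w_a-9N^2w_\rB\ge4N^2$ and $4N^2e_a\ge p_a\ge0$. For soft $a$, we have $w_a\ge N$. Hence $KD\ge\Lambda+\Psi$. This proves \eqref{eq:goal} and completes the proof of Theorem~\ref{thm:main}.\hfill$\square$

\subsection{Consequences for the Capacity}\label{sec:cons}

We use the following result from a recent preprint of Chen \cite[Theorem~2]{chen}. There are a fixed number $n$ of random variables and three fixed integer linear forms $F_1,F_2,F_3$ in their joint entropies with this property: the set of integers $j\ge1$ for which
\begin{equation}\label{eq:chen}
v^2F_1+F_2-3vF_3\ge0
\end{equation}
is a valid information inequality at $v=4^j$ is undecidable.

By a \emph{finite formula} we mean a function that is first-order definable, with real parameters, in the ordered real field with exponentiation. This covers every finite expression built from arithmetic, logarithms, case distinctions, and infima or suprema over finitely many real variables. In particular, it covers finite linear programs whose data are such expressions in $\bH$. It also covers single-letter entropy expressions whose auxiliary alphabets are bounded in terms of $N$, $K$ and $T$.

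\begin{theorem}\label{thm:undec}
For every $N\ge2$, there are fixed $K$ and $T$ such that:
\begin{itemize}
\item[(a)] no algorithm decides, given a rational $T\times K$ characteristic matrix $\bH$ and a rational $r$, whether $D_N^*(\bH)<r$;
\item[(b)] the function $\bH\mapsto D_N^*(\bH)$ on $T\times K$ characteristic matrices is not given by a finite formula.
\end{itemize}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:main} with Chen's $n$. For real $v\ge1$, let $c(v)$ be the coefficient vector of \eqref{eq:chen} divided by $Cv^2$, where the integer $C$ is large enough that $\|c(v)\|_\infty\le1$ for all $v\ge1$. Then \eqref{eq:chen} is valid exactly when $v$ lies in
\[
\mathcal V=\{v\ge1:\ D_N^*(\bH_{c(v)})\ge\alpha(c(v))\}.
\]
An algorithm as in (a) would decide whether $4^j\in\mathcal V$, which is impossible.

If $D_N^*$ had a finite formula, then $\mathcal V$ would be definable in the real exponential field. By Wilkie's theorem \cite{wilkie}, every such subset of $\mathbb R$ is a finite union of points and intervals. Membership of $4^j$ in $\mathcal V$ would then be constant for all large $j$, and hence decidable. This proves (b).
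\end{proof}

\begin{remark}[A route that avoids \cite{chen}]\normalfont
If $K$ and $T$ are part of the input, undecidability of $D_N^*(\bH)\le r$ follows from Yashfe's theorem that almost entropic matroids cannot be recognized \cite{yashfe}. A matroid is almost entropic exactly when its components are, so consider a connected matroid of positive rank. Let $c$ be the scaled sum of the nonnegative forms $h(x|V)$, for $x$ in the closure of $V$, and $\sum_{x\in U}h(x)-h(U)$, for $U$ independent. If these all vanish, any two elements of a circuit have equal entropy, and $h$ is a multiple of the rank function. Thus the matroid is almost entropic if and only if $\sigma_n(c)\le0$, that is, if and only if $D_N^*(\bH_c)\le\alpha(c)$.
\end{remark}

Call a scheme \emph{linear} if the messages are uniform in $\mathbb F^L$ for some finite field $\mathbb F$, and each $A_q$ is an $\mathbb F$-linear function of them. Lengths are then counted in field symbols. The query distribution and $L$ are unrestricted. Let $D_N^{\mathrm{lin}}(\bH)$ be the infimum of the cost over linear schemes over all finite fields.

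\begin{theorem}\label{thm:nonlin}
For every $N\ge2$, there is a rational characteristic matrix $\bH$ with $D_N^*(\bH)<D_N^{\mathrm{lin}}(\bH)$.
\end{theorem}

\begin{proof}
Let $n=4$, and let $c$ be the coefficient vector, with entries in $\{0,\pm1\}$, of Ingleton's form
\[
I(X_1;X_2|X_3)+I(X_1;X_2|X_4)+I(X_3;X_4)-I(X_1;X_2).
\]
This form is nonnegative on rank functions of subspaces \cite{ingleton}, but not on entropies \cite{ms}. Indeed, if $X_3,X_4$ are independent fair bits and $X_1,X_2$ are their minimum and maximum, only the last term is nonzero. So $\sigma_4(c)<0$ and $D_N^*(\bH_c)<\alpha(c)$.

Let $\mathcal R$ be the closure of the class of nonnegative multiples of rank functions of subspace arrangements over finite fields. It is closed under grouping and conditioning, by taking sums and quotients. Lemma~\ref{lem:bin} also holds within $\mathcal R$. To see this, take a direct sum of many copies of an arrangement, extend the field, let $y$ be spanned by the appropriate number of generic vectors in the span of $U$, and pass to the limit.

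For a linear scheme, every $g_q$ lies in $\mathcal R$. So the function $h$ in the proof of Lemma~\ref{lem:index} can be chosen in $\mathcal R$, and it satisfies Ingleton's inequality. That Lemma therefore holds for these $g_q$ with $\Psi$ replaced by $2w_0(2^n-1)$, which is also at most $\ws$. Steps 1--4 apply unchanged, with entropies divided by $L\log|\mathbb F|$. They give $D_N^{\mathrm{lin}}(\bH_c)\ge\alpha(c)$.
\end{proof}

\begin{remark}[Several latent variables]\normalfont
The model with several latent variables was also proposed in \cite{samy20}. Define $m$ binary attributes by $\Pr(S_b=1\mid\theta=k)=\frac12+\frac14G_{b,k}$, and require each attribute separately to be hidden from each DB. This requirement is again \eqref{eq:mix}. Theorems~\ref{thm:main}--\ref{thm:nonlin} therefore hold for $N\ge2$ DBs with $m$ binary attributes in place of $S$.
\end{remark}

\section{Discussion}

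We showed that the optimal download cost of LV-PIR with two or more replicated DBs determines the minimum of every linear form on the normalized closed entropy cone. The finite characterizations known for one DB and for classical PIR therefore have no common extension to all characteristic matrices, and capacity can require nonlinear coding.

The result has two limitations. First, the values of $K$ and $T$ are enormous, and the construction says nothing about a single attribute with few values. It would be interesting to find the least $T$ for which Theorem~\ref{thm:undec} holds. Second, Theorem~\ref{thm:undec} concerns exact values and does not rule out approximation. By \eqref{eq:main}, an algorithm that approximates $D_2^*$ to any prescribed accuracy would do the same for $\sigma_n$, a problem left open in \cite{chen}.

\end{document}
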